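# Mode Insertion with a Larger Budget Nearly Matches Exhaustive Search for Switched Systems with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods for switched systems avoid enumerating mode sequences by inserting modes into the current sequence. In this paper, we bound the cost of this shortcut. We consider fixed-horizon problems without hard state constraints. The cost is assumed smooth and strongly convex, with condition number $\kappa$, in a norm built from the $r$-fold primitive of the schedule. The number of modes is arbitrary when $r=1$, and is two otherwise.

We prove that there are constants $m$ and $C$, depending only on $r$ and the number of modes, with the following property. Suppose a schedule with at most $K$ arcs cannot be improved, within that budget, by $m$ simultaneous insertions. Then for every $M\le K/(C\kappa)$, its cost exceeds the *global* optimum over schedules with $M$ arcs by at most a multiple of $M^{-2r}e^{-K/(C\kappa M)}$. A bi-level descent algorithm approaches this level at a linear rate from any initial schedule. Without convexity, we obtain a corresponding first order inequality. Counterexamples show that the exponential remainder cannot be dropped, and that our guarantee on each iteration requires more than $r$ insertions.

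**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Switched systems, Mode insertion, Local search, Global optimality

## 1. INTRODUCTION

Deciding when a system should run in which of its modes is a basic task of hybrid control. It arises in gear shifting, in power conversion, and in the scheduling of drug treatments. Switching causes wear, so one usually wants a schedule with few arcs. The number of mode sequences can grow exponentially with the number of arcs, and even for a single sequence the cost is in general a nonconvex function of the durations.

Xu and Antsaklis optimize the durations and inputs of a given sequence [23], and Shaikh and Caines add a search through nearby sequences [18]. Egerstedt, Axelsson and their coauthors replace this search by a descent step, which inserts the mode with the most negative insertion gradient [2, 10]. Gonzalez et al. extend that scheme to systems with inputs and constraints [13]. Later methods change the mode on many intervals at once [7, 22]. The convergence theorems for these descent methods concern the vanishing of an optimality function. They do not compare the result with the best schedule of a given length. Indeed, Vasudevan et al. point out that restricting the changes to insertions may create local minimizers that the problem itself does not have [21].

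A second approach relaxes the discrete input and rounds the solution [5, 17, 21]. Its error is measured from the relaxed optimum and is governed by the rounding grid. When switches are penalized or counted, Caponigro et al. give rates for global minimizers [8], Leyffer and Manns prove convergence to stationary points [14], and Buchheim et al. compute lower bounds for global solvers [6]. To our knowledge, no earlier result bounds the cost of every locally optimal schedule by that of the best schedule with a given number of arcs.

In this paper, we prove such a bound. Let $J_M$ be the least cost attainable with $M$ arcs. We study a bi-level algorithm that makes at most $m$ insertions per iteration and never uses more than $K$ arcs. Suppose that the cost has curvature between $\mu>0$ and $\kappa\mu$ in the norm of order $r$ defined in Section 2, and that either $r=1$ or there are two modes. Then the iterates satisfy

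$$J(u^{(j)})\le J_M+\mu M^{-2r}e^{-K/(C\kappa M)}+e^{-j/K}\big(J(u^{(0)})-J_M\big)^+$$

for all $M\le K/(C\kappa)$ at once. The constants $m$ and $C$ do not depend on $K$, on $M$, or on the dimension of the state. We assume nothing about the structure of the optimal control, which may contain singular or chattering arcs.

The closest results we know concern sparse convex optimization, where exchange methods compete with the best $M$-sparse vector if they may use more coordinates [3, 19]. We borrow their comparison of a first order gain with a quadratic loss, together with the averaging over test moves used in facility location [1]. Those arguments do not apply directly. They need a well conditioned dictionary, whereas switches at nearby times have almost identical effects. They also scale coefficients continuously, whereas a mode is either on or off.

Our main step is to split the difference of two schedules into pieces that preserve its signs, involve boundedly many arcs, and are small in norm. Sign preserving decompositions are classical [16]; the control of the norms is what is new here. We then realize a fraction of one piece by insertions that erase enough switches to pay for those they create.

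Section 2 formulates the problem, Section 3 describes the algorithm, and Section 4 proves the main theorems. Section 5 discusses implementation, Section 6 gives examples and counterexamples, and Section 7 concludes.

## 2. PROBLEM FORMULATION

In this section, we define the schedules, the cost, and the norm in which we measure curvature.

There are $R\ge2$ modes, identified with the unit vectors $e_1,\dots,e_R$ of $\mathbb R^R$. A *schedule* is a piecewise constant map $u:[0,1]\to\{e_1,\dots,e_R\}$, considered up to null sets. Its *arcs* are its maximal intervals of constancy, and $N(u)<\infty$ is their number. We write $\mathcal X$ for the set of schedules and $\mathcal X_M=\{u\in\mathcal X: N(u)\le M\}$. The trajectory and cost are

$$\dot x=\sum_q u_qf_q(t,x),\quad x(0)=x_0,\qquad J(u)=\int_0^1\sum_q u_qL_q(t,x)\,dt+\phi(x(1)).$$

Let $p$ be the costate of $u$, and put $H^u_q(t)=L_q(t,x(t))+p(t)\cdot f_q(t,x(t))$. Inserting mode $q$ at time $t$ changes the cost at the rate $H^u_q(t)-H^u(t)\cdot u(t)$ [10]. The first variation in a direction $g$ is $\langle H^u,g\rangle=\int_0^1H^u\cdot g\,dt$. We suppose that these objects exist and that $H^u$ is bounded.

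**Switched Optimal Control Problem with $M$ Arcs:**
$$J_M=\inf_{u\in\mathcal X_M}J(u).$$

Differences of schedules take values in $V=\{z\in\mathbb R^R:\sum_q z_q=0\}$. For bounded $g:[0,1]\to V$, let $g^{[k]}$ be its $k$-fold primitive starting from time $0$. Fix an integer $r\ge1$, called the *order*, and set

$$T(g)=\big(g^{[1]}(1),\dots,g^{[r]}(1)\big).$$

Knowing $T(g)$ is equivalent to knowing the moments $\int t^kg\,dt$ for $k<r$. Fix any linear map $G$ from $V^r$ to a Euclidean space, possibly zero, and define

$$\|g\|^2=\|g^{[r]}\|_{L^2}^2+|G\,T(g)|^2. \tag{1}$$

For $r=1$, this is the norm associated with Goh's transformation [12]. We use the following assumptions.

**Assumption 1.** *Either $r=1$ or $R=2$.*

**Assumption 2.** *There is $\Lambda>0$ such that, for all $u,w\in\mathcal X$,*
$$J(w)\le J(u)+\langle H^u,w-u\rangle+\tfrac\Lambda2\|w-u\|^2 .$$

**Assumption 3.** *There is $\mu>0$ such that, for all $u,w\in\mathcal X$,*
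$$J(w)\ge J(u)+\langle H^u,w-u\rangle+\tfrac\mu2\|w-u\|^2 .$$

We write $\kappa=\Lambda/\mu\ge1$. The analysis uses $J$ and $H^u$ only through these inequalities.

Assumption 2 is a smoothness condition. With $r=1$, it holds for every two-mode nonlinear system with sufficiently regular data. Assumption 3 is a real restriction, and is used only for the global conclusions. It does not make the problem convex, since $\mathcal X_M$ is not convex. Section 6 verifies both assumptions for two classes of plants.

## 3. OPTIMIZATION ALGORITHM

In this section, we describe the admissible changes of a schedule and the resulting algorithm.

**Definition 1.** *A schedule $w$ is an $m$-insertion of $u$ if there are at most $m$ intervals, with disjoint interiors, such that $w$ is constant on each of them and equals $u$ elsewhere. A schedule $u\in\mathcal X_K$ is locally optimal if no $m$-insertion of $u$ that lies in $\mathcal X_K$ has a lower cost.*

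An inserted interval has finite length and may cover switches of $u$, which are then erased. In all cases $N(w)\le N(u)+2m$. The integer $m=m(R,r)$ is fixed in Proposition 3.

**Bi-Level Optimization Scheme**

**Stage 1:** Improve the durations of the current mode sequence by any method that does not raise the cost.

**Stage 2:** Make at most $m$ insertions without exceeding the budget $K$, and return to Stage 1.

To select the insertions, we use an optimality function in the sense of Polak [15]:

$$\theta_K(u)=\min\Big\{\langle H^u,w-u\rangle+\tfrac\Lambda2\|w-u\|^2\ :\ w\in\mathcal X_K\text{ is an $m$-insertion of }u\Big\}. \tag{2}$$

The minimum is attained, because the admissible $w$ form a compact subset of $L^1$ on which the objective is continuous. Taking $w=u$ gives $\theta_K(u)\le0$. By Assumption 2, $\theta_K(u)=0$ at every locally optimal schedule.

**Algorithm 1**

- **Data:** A budget $K$ and $u^{(0)}\in\mathcal X_K$. Set $j=0$.
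- **Step 1.** If $\theta_K(u^{(j)})=0$, stop.
- **Step 2.** Let $w$ attain the minimum (2) for $u=u^{(j)}$.
- **Step 3.** Choose any $u^{(j+1)}\in\mathcal X_K$ with $J(u^{(j+1)})\le J(w)$.
- **Step 4.** Increase $j$ by one and go to Step 1.

Step 3 is Stage 1, and $u^{(j+1)}=w$ is allowed. If the algorithm stops, we continue the sequence as a constant. Assumption 2 gives

$$J(u^{(j+1)})\le J(u^{(j)})+\theta_K(u^{(j)}). \tag{3}$$

Our main result, Theorem 4, bounds $\theta_K(u)$ in terms of $J(u)-J_M$.

## 4. ALGORITHM ANALYSIS

In this section, we first collect some tools. We then split the difference of two schedules, realize one piece by insertions, and prove convergence. Assumption 1 is in force throughout, and $C$ denotes constants that depend only on $R$ and $r$.

### 4.1 Preliminaries

We use two published theorems.

**Theorem 1 (Stromquist and Woodall [20]).** *Given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, there is a union of at most $k$ intervals to which each of them assigns measure $\alpha$.*

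Given integrable functions $f_1,\dots,f_k$ on an interval $I$, set $h=1+\sum|f_i|$ and apply the theorem to the normalized densities $h$ and $h+f_i$. We obtain a union $E$ of at most $k+1$ intervals with

$$\int_Ef_i=\alpha\int_If_i,\qquad i=1,\dots,k. \tag{4}$$

**Theorem 2 (Fefferman and Shvartsman [11, Theorem 1.2]).** *Let $F$ assign a nonempty compact convex subset of a $k$-dimensional Euclidean space to each point of a pseudometric space. Suppose that the restriction of $F$ to every set of at most $2^k$ points has a $1$-Lipschitz selection. Then $F$ has a selection whose Lipschitz constant is bounded in terms of $k$ alone.*

We also need two elementary estimates.

**Lemma 1.** *If $T(z)=0$, then $\|z\|\le\int_0^1|t-p|^{r-1/2}|z(t)|\,dt$ for every $p\in[0,1]$.*

*Proof.* Since the moments of $z$ vanish,
$$z^{[r]}(\tau)=\frac1{(r-1)!}\int_0^1(\tau-t)^{r-1}\big(\mathbf 1_{t<\tau}-\mathbf 1_{p<\tau}\big)z(t)\,dt .$$
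For fixed $t$, the kernel vanishes unless $\tau$ lies between $t$ and $p$, and there it is bounded by $|t-p|^{r-1}$. Apply Minkowski's inequality. ∎

**Lemma 2.** *Let $B=[c-h,c+h]$ and $2B=(c-2h,c+2h)$. If the scalar function $F\in W^{r,\infty}(2B)$ has an $r$-th derivative of one sign, then*
$$h^{r-1/2}\int_B|F^{(r)}|+\sum_{k<r}h^{k+1/2}|F^{(k)}(c)|\le C\|F\|_{L^2(2B)} .$$

*Proof.* By scaling, take $h=1$. Integrate $F^{(r)}$ against a smooth nonnegative function that equals one on $B$ and has compact support in $2B$. Integration by parts bounds the first term. On $B$, the function $F$ differs from its Taylor polynomial of degree $r-1$ at $c$ by at most $\int_B|F^{(r)}|$. This bounds the polynomial in $L^2(B)$, and hence bounds its coefficients. ∎

For an interval $A$, put $\omega_A(t)=\operatorname{dist}(t,\partial A)^{r-1/2}$. The *Whitney intervals* of $A$ are the intervals on which the distance to a given endpoint lies between $2^{-k-1}|A|$ and $2^{-k}|A|$, for $k\ge1$. On such an interval $B$, the distance to $\partial A$ lies between $|B|$ and $2|B|$. The doubles $2B$ lie in $A$ and have bounded overlap. If $F^{(r)}$ has one sign on $A$, Lemma 2 therefore gives

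$$\sum_B\Big(\int_B\omega_A|F^{(r)}|\Big)^2\le C\|F\|_{L^2(A)}^2 . \tag{5}$$

### 4.2 Splitting the Difference of Two Schedules

Fix $u\in\mathcal X$ and $v\in\mathcal X_M$, and let $d=v-u$. Cut every arc of $v$ at its midpoint. This yields *cells* $I_1,\dots,I_n$, with $n\le2M$. Let $p_i$ be the endpoint of $I_i$ that is also an endpoint of its arc. Define $\omega=\omega_A$ on each arc $A$ of $v$, so that $\omega(t)=|t-p_i|^{r-1/2}$ on $I_i$. For $\chi\in\mathbb R^n_+$, put

$$g(\chi)=\sum_i\chi_i\,d\,\mathbf 1_{I_i},\qquad W(\chi)=\int_0^1\omega\,|g(\chi)|\,dt .$$

Both are linear in $\chi$, and $g(\mathbf 1)=d$ for $\mathbf 1=(1,\dots,1)$. We call $\chi$ *$s$-sparse* if it has at most $s$ nonzero entries.

**Proposition 1.** *For every $\rho\ge1$, we have $W(\mathbf 1)\le C\sqrt M\big(\sqrt\rho\,\|d\|+2^{-\rho}M^{-r}\big)$.*

*Proof.* On an arc $A$ where $v=e_q$, we have $d_q\ge0$ and $|d|=\sqrt2\,d_q$. Thus (5) applies to $F=d_q^{[r]}$.

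Let $\varepsilon=2^{-\rho}/M$. The arc $A$ has at most $2\log_2^+(|A|/\varepsilon)\le2(\rho+M|A|)$ Whitney intervals of length at least $\varepsilon$. Over all arcs there are at most $4M\rho$ of them. By (5) and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{M\rho}\,\|d\|$.

The other Whitney intervals lie within $2\varepsilon$ of an endpoint of an arc. They contribute at most $CM\varepsilon^{r+1/2}\le C\sqrt M\,2^{-\rho}M^{-r}$. ∎

The next proposition is the central step.

**Proposition 2.** *There is $s=s(R,r)$ such that $\mathbf 1$ is a sum of at most $n+1$ nonnegative $s$-sparse vectors $\chi^j$ with*
$$\sum_j\|g(\chi^j)\|\le C\big(\sqrt M\,\|d\|+W(\mathbf 1)\big).$$

*Proof.* We may assume $d\ne0$. For $\chi\in\mathbb R^n_+$, let $\gamma(\chi)$ be the infimum of $\sum_j\|g(\chi^j)\|$ over all decompositions of $\chi$ into nonnegative $s$-sparse vectors. Then $\gamma$ is finite and sublinear, and $\gamma(\mathbf 1)\ge\|d\|>0$. A subgradient of $\gamma$ at $\mathbf 1$ is a linear functional $\ell(\chi)=\sum\ell_i\chi_i$ with $\ell(\mathbf 1)=\gamma(\mathbf 1)$ and

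$$\ell(\chi)\le\|g(\chi)\|\qquad\text{for all $s$-sparse }\chi\ge0. \tag{6}$$

We show that, for a suitable $s$, (6) implies

$$\ell(\mathbf 1)\le C\big(\sqrt M\,\|d\|+W(\mathbf 1)\big). \tag{7}$$

This suffices. Take a decomposition of $\mathbf 1$ within a factor of two of the infimum. Carathéodory's theorem for cones, applied to the vectors $(\chi^j,\|g(\chi^j)\|)\in\mathbb R^{n+1}$, reduces it to $n+1$ terms.

**The case $r=1$.** Take $s=2^{R-1}$, and let $y_i=\int_{I_i}d$. Consider the vectors $a_i=(y_i\mathbf 1_{[p_i,1]},\,Gy_i)$ in the Hilbert space $L^2([0,1];V)\times\operatorname{range}G$.

Moving a unit mass from $t$ to $p_i$ changes its primitive by $|t-p_i|^{1/2}$ in $L^2$. Minkowski's inequality therefore gives $\|g(\chi)\|\le|\sum\chi_ia_i|+W(\chi)$. With $\ell'=\ell-W$, inequality (6) yields
$$\ell'(\chi)\le\Big|\sum_i\chi_ia_i\Big|\qquad\text{for all $s$-sparse }\chi\ge0 .$$

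Let $S$ be a set of at most $s$ indices. By the last inequality, no hyperplane strictly separates the compact convex set $\{(h\cdot a_i)_{i\in S}:|h|\le1\}$ from the orthant $\{\xi:\xi_i\ge\ell'_i\}$. Hence some $h=(f,z)$ with $|h|\le1$ satisfies $h\cdot a_i\ge\ell_i'$ for all $i\in S$. The function $\psi_S(t)=G^*z+\int_t^1f$ then satisfies
$$y_i\cdot\psi_S(p_i)\ge\ell'_i\quad(i\in S),\qquad|\psi_S(t)-\psi_S(t')|\le|t-t'|^{1/2}.$$

Add an index $0$ with $p_0=1$, and give $\{0,\dots,n\}$ the pseudometric $|p_i-p_k|^{1/2}$. Define
$$F(0)=\{G^*z:|z|\le1\},\qquad F(i)=\{\zeta\in V:\ |\zeta|\le1+|G|,\ y_i\cdot\zeta\ge\ell'_i\}\quad(i\ge1).$$
The functions $\psi_S$ verify the hypothesis of Theorem 2. We obtain a function $\psi$ on the endpoints $0=t_0<t_1<\dots$ of the arcs of $v$ such that
$$\psi(1)\in F(0),\qquad y_i\cdot\psi(p_i)\ge\ell_i',\qquad|\psi(t_k)-\psi(t_{k-1})|\le C(t_k-t_{k-1})^{1/2}.$$

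Let $Y=d^{[1]}$, and let $c_k$ be the midpoint of $A_k=[t_{k-1},t_k]$. Summation by parts gives
$$\ell'(\mathbf 1)\le Y(1)\cdot\psi(1)-\sum_kY(c_k)\cdot\big(\psi(t_k)-\psi(t_{k-1})\big)\le|GY(1)|+C\sum_k|Y(c_k)|\,|A_k|^{1/2}.$$
By Minkowski's inequality, $|Y(c_k)|\,|A_k|^{1/2}\le\|Y\|_{L^2(A_k)}+\int_{A_k}\omega|d|$. Summing over the at most $M$ arcs proves (7).

**The case $R=2$.** Identify $V$ isometrically with $\mathbb R$, so that $d$ has one sign on each arc of $v$. If $d$ vanishes on $I_i$, then $\ell_i\le0$ by (6), and we discard the index $i$.

For $\chi\ne0$, partition $[0,1]$ into the least possible number of intervals, each a union of arcs of $v$, on each of which $g(\chi)$ has one sign. Call these the *runs* of $\chi$. Every run contains a cell of the support of $\chi$, and consecutive runs have opposite signs. Let $n_\chi$ be the size of the support.

We take $s=(2r+5)k_0$, where $k_0=k_0(r)$ is chosen in Step 4. The constants in Steps 1–3 do not depend on $k_0$.

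*Step 1: vectors with few runs.* We claim that if $\chi\ge0$ has at most $k_0$ runs, then

$$\ell(\chi)\le C\sqrt{n_\chi}\,\|g(\chi)\|+C'W(\chi), \tag{8}$$

where $C'$ also depends only on $r$.

In each run $A$, leave unchanged the cell whose interior contains the midpoint of $A$, if there is one. The other cells form a left group and a right group. By Carathéodory's theorem, we can replace the coefficients in each group by at most $r+2$ nonzero, nonnegative ones while preserving $\ell$, $T(g)$ and $\int\omega_A|g|$. The resulting vector $\chi'$ is $s$-sparse.

Apply Lemma 1 to the change in each group, with $p$ the nearer end of $A$. Together with (6), this gives
$$\ell(\chi)=\ell(\chi')\le\|g(\chi')\|\le\|g(\chi)\|+2\sum_A\int_A\omega_A|g(\chi)| .$$

To bound the sum, decompose the runs into Whitney intervals $B$. At most $Cn_\chi$ of the doubles $2B$ contain an endpoint of a cell in the support. By (5), those intervals contribute at most $C\sqrt{n_\chi}\,\|g(\chi)\|$. For any other $B$, either $g(\chi)=0$ on $B$, or $2B$ lies in one cell and then $\omega_A\le C\omega$ on $B$. These intervals contribute at most $CW(\chi)$, which proves (8).

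*Step 2: an extremal vector.* Put $\ell'=\ell-C'W$, and let $(\cdot,\cdot)$ be the inner product of the norm (1). The form $\|g(\chi)\|^2$ is positive definite, so $\ell'(\chi)-\frac12\|g(\chi)\|^2$ has a maximizer $\chi^*$ over $\chi\ge0$. Write $g^*=g(\chi^*)$ and $D=(g^*)^{[r]}$. The optimality conditions are

$$\ell'(\chi)\le(g^*,g(\chi))\ \text{ for }\chi\ge0,\quad\text{with equality if }\operatorname{supp}\chi\subset\operatorname{supp}\chi^* . \tag{9}$$

In particular $\ell'(\mathbf 1)\le\|g^*\|\,\|d\|$. It remains to prove $\|g^*\|\le C\sqrt M$, and we may assume $\chi^*\ne0$.

*Step 3: cutting $g^*$.* Let $\Omega$ be a union of $r+1$ consecutive runs of $\chi^*$, and let $A$ be the longest of them. Take an arc of $v$ containing the midpoint of $A$, and let $c$ be the midpoint of that arc. Then $c$ is an endpoint of a cell, and $\operatorname{dist}(c,\partial A)\ge|A|/4$. Lemma 2 gives

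$$|D^{(k)}(c)|\le C|\Omega|^{-k-1/2}\|D\|_{L^2(\Omega)},\qquad k<r. \tag{10}$$

Choose one cell of the support in each of the $r+1$ runs. Suppose that a polynomial $\pi$ of degree less than $r$ has $\int_{I_i}\pi d\ge0$ on all these cells. Then $\pi$ weakly alternates in sign at $r+1$ distinct points, so $\pi=0$. Hence the vectors $T(d\mathbf 1_{I_i})$ positively span $\mathbb R^r$. For each sign, there is therefore $\xi^\pm\ge0$, supported on $r$ of these cells, with
$$T(g(\xi^\pm))=\pm T(g^*\mathbf 1_{[0,c]}).$$

Let $P$ be the Taylor polynomial of $D$ at $c$ of degree $r-1$. The $r$-fold primitive of $g^*\mathbf 1_{[0,c]}$ equals $D$ before $c$ and $P$ after $c$. Consequently
$$Z^\pm=g(\xi^\pm)^{[r]}\mp P\,\mathbf 1_{(c,1]}$$
vanishes outside $\Omega$, and its derivatives of order less than $r$ vanish at both ends of $\Omega$. We claim that

$$\|Z^\pm\|_{L^2}\le C\|D\|_{L^2(\Omega)}. \tag{11}$$

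Given $f\in L^2(\Omega)$, solve $\psi^{(r)}=f$ subject to $\int_{I_i}\psi d=0$ on the $r$ cells that carry $\xi^\pm$. This is possible, since a polynomial of degree less than $r$ that satisfies these conditions has $r$ zeros. The function $\psi$ also has a zero inside each of the $r$ cells. Rolle's theorem then gives
$$|\psi^{(r-1-k)}|\le|\Omega|^{k+1/2}\|f\|_{L^2}\quad\text{on }\Omega,\qquad k<r .$$
Integrate by parts on each side of $c$ and use $\int g(\xi^\pm)\psi=0$. Only the jumps at $c$ remain:
$$\Big|\int Z^\pm f\Big|\le\sum_{k<r}|D^{(k)}(c)|\,|\psi^{(r-1-k)}(c)| .$$
With (10), this proves (11).

*Step 4: choosing the cuts.* Group the runs of $\chi^*$, from the left, into blocks of $r+1$, leaving at most $r$ runs over. Let $\Gamma$ be an integer to be chosen. We use the shifting idea of [4]. Among the $\Gamma$ residue classes of blocks, one class $\Omega_1,\dots,\Omega_l$, possibly empty, satisfies
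$$\sum_j\|D\|^2_{L^2(\Omega_j)}\le\|g^*\|^2/\Gamma .$$

Apply Step 3 to these blocks to obtain $c_j$, $\xi_j^\pm$ and $Z_j^\pm$. Put $c_0=0$ and $c_{l+1}=1$. For $0\le j\le l$, let $\eta^j$ be the restriction of $\chi^*$ to the cells in $[c_j,c_{j+1}]$, plus $\xi_j^++\xi_{j+1}^-$. Here and below, the $\xi$ and $Z$ with index $0$ or $l+1$ are zero. The Taylor polynomials cancel, so
$$g(\eta^j)^{[r]}=D\,\mathbf 1_{[c_j,c_{j+1}]}+Z_j^++Z_{j+1}^- .$$
Moreover, $T(g(\eta^j))$ is zero for $j<l$ and equals $T(g^*)$ for $j=l$. By (11),
$$\sum_j(g^*,g(\eta^j))\ge(1-C/\Gamma)\|g^*\|^2,\qquad\sum_j\|g(\eta^j)\|^2\le C\|g^*\|^2 .$$

Fix $\Gamma\ge2C$ and set $k_0=(\Gamma+1)(r+1)$. Each $\eta^j$ is nonnegative, has at most $k_0$ runs, and is supported in $\operatorname{supp}\chi^*$. Also $\sum_jn_{\eta^j}\le3n$. Using (9), then (8), then the Cauchy–Schwarz inequality,
$$\tfrac12\|g^*\|^2\le\sum_j\ell'(\eta^j)\le C\sum_j\sqrt{n_{\eta^j}}\,\|g(\eta^j)\|\le C\sqrt M\,\|g^*\| .$$
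This proves (7). ∎

### 4.3 Realizing a Piece by Insertions

We now construct a bounded number of insertions that act like a small step from $u$ toward $v$. The step reproduces the first variation exactly and erases a proportional share of the switches of $u$. No bound on $N(u)$ is needed.

**Proposition 3.** *There are $m$ and $C_0\ge1$, depending only on $R$ and $r$, with the following property. For all $u\in\mathcal X$, $v\in\mathcal X_M$, $\lambda\in(0,1]$ and $\rho\ge1$, some $m$-insertion $w$ of $u$ satisfies*

$$\langle H^u,w-u\rangle=\frac{\lambda}{4M}\langle H^u,v-u\rangle, \tag{12}$$

$$\|w-u\|^2\le\frac{C_0\lambda^2}{M}\Big(\rho\|v-u\|^2+4^{-\rho}M^{-2r}\Big), \tag{13}$$

$$N(w)\le N(u)-\frac{\lambda}{4M}N(u)+3m. \tag{14}$$

*Proof.* Define the *size* of $\chi\ge0$ as $\|g(\chi)\|+W(\chi)$. This is a sublinear function. By Propositions 1 and 2, $\mathbf 1$ is a sum of at most $2M+1$ nonnegative $s$-sparse vectors whose sizes add up to at most
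$$S=C\sqrt M\big(\sqrt\rho\,\|d\|+2^{-\rho}M^{-r}\big).$$
Divide each vector into the least number of equal parts of size at most $S/M$. This gives at most $3M+1$ vectors, and we add zero vectors until there are exactly $4M$. All of them lie in $[0,1]^n$, because they sum to $\mathbf 1$.

Let $\nu$ be the measure that spreads a unit mass uniformly over each arc of $u$. Associate with each of our vectors $\chi$ the point
$$\Big(\langle H^u,g(\chi)\rangle,\ \sum_i\chi_i\nu(I_i)\Big)\in\mathbb R^2 .$$
The mean of these points is $\big(\langle H^u,d\rangle,N(u)\big)/(4M)$, and it is a convex combination of three of them. From now on, $\chi$ denotes the same combination of the three vectors. It lies in $[0,1]^n$, is $3s$-sparse, and has size at most $S/M$.

On each cell with $\chi_i>0$, apply (4) with $\alpha=\lambda\chi_i$ to the following $rR+3$ functions:

- $t^kd_q$, for $k<r$ and $q\le R$;
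- $H^u\cdot d$;
- $\omega|d|$;
- the density of $\nu$.

We obtain a union $E_i\subset I_i$ of at most $rR+4$ intervals. Let $w=v$ on $E=\bigcup E_i$ and $w=u$ elsewhere. Since $v$ is constant on each cell, $w$ is an $m$-insertion of $u$ with $m=3s(rR+4)$. Equation (12) holds by construction.

Next, $w-u=\lambda g(\chi)+\sum_iz_i$, where $z_i=(\mathbf 1_{E_i}-\lambda\chi_i\mathbf 1_{I_i})\,d$ and $T(z_i)=0$. Lemma 1 with $p=p_i$ gives $\|z_i\|\le2\lambda\chi_i\int_{I_i}\omega|d|$. Hence $\|w-u\|\le2\lambda S/M$, which is (13).

Finally, an interval of $\nu$-measure $y$ contains at least $y-1$ switches of $u$ in its interior. Inserting a mode on it erases those switches and creates at most two. Thus $N(w)\le N(u)-\nu(E)+3m$. Since $\nu(E)=\lambda N(u)/(4M)$, this is (14). ∎

### 4.4 Convergence

Set $C_*=96mC_0$. Our first theorem requires no convexity.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $K\ge C_*M$. For all $u\in\mathcal X_K$, $v\in\mathcal X_M$ and $\rho\ge1$,*

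$$\theta_K(u)\le\frac{6m}K\left[\langle H^u,v-u\rangle+\frac{C_*\Lambda M}{2K}\Big(\rho\|v-u\|^2+4^{-\rho}M^{-2r}\Big)\right]. \tag{15}$$

*In particular, if $u$ is locally optimal, then the bracket is nonnegative for every $v\in\mathcal X_M$.*

*Proof.* Apply Proposition 3 with $\lambda=24mM/K\le1$. If $N(u)\le K-2m$, then $N(w)\le K$. Otherwise $N(u)\ge K/2$, and (14) gives
$$N(w)\le N(u)-\frac{6m}K\cdot\frac K2+3m=N(u).$$
In both cases $w$ is admissible in (2). Substituting (12) and (13) gives (15). ∎

We can now prove the main result.

**Theorem 4.** *Suppose Assumptions 1, 2 and 3 hold, and $K\ge C_*\kappa M$. Put*
$$\delta=\mu M^{-2r}\exp\Big(-\frac{K}{C_*\kappa M}\Big).$$
*Then every $u\in\mathcal X_K$ satisfies*

$$\theta_K(u)\le-\frac{6m}{K}\big(J(u)-J_M-\delta\big). \tag{16}$$

*Consequently:*

*(a) every locally optimal $u\in\mathcal X_K$ satisfies $J(u)\le J_M+\delta$;*

*(b) from any $u^{(0)}\in\mathcal X_K$, the iterates of Algorithm 1 satisfy*
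$$J(u^{(j)})\le J_M+\delta+e^{-j/K}\big(J(u^{(0)})-J_M\big)^+ .$$

*Proof.* Take $\rho=K/(C_*\kappa M)\ge1$ in (15). The bracket is then at most
$$\langle H^u,v-u\rangle+\tfrac\mu2\|v-u\|^2+\delta ,$$
and by Assumption 3 this is at most $J(v)-J(u)+\delta$. Taking the infimum over $v\in\mathcal X_M$ proves (16). Part (a) follows because $\theta_K(u)=0$. By (3) and (16),
$$J(u^{(j+1)})-J_M-\delta\le\Big(1-\frac{6m}K\Big)\big(J(u^{(j)})-J_M-\delta\big),$$
and iteration gives (b). ∎

*Remark 1.* Assumption 3 is used only for the pair $(u,v)$. If it holds only on a subset of $\mathcal X$, then (a) holds for the locally optimal schedules in that subset, with $J_M$ replaced by the infimum over its schedules with at most $M$ arcs.

The algorithm is not told $M$. It therefore adapts to the rate at which the problem can be approximated. Write $J_\infty=\inf_{\mathcal X}J$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $u_K\in\mathcal X_K$ be locally optimal for each $K$. If $J_M-J_\infty=O(M^{-\gamma})$ with $\gamma>0$, then*
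$$J(u_K)-J_\infty=\begin{cases}O(K^{-\gamma})&\text{if }\gamma\le2r,\\ O\big((K/\log K)^{-\gamma}\big)&\text{if }\gamma>2r.\end{cases}$$
*If $J_\infty$ is attained by a schedule, then $J(u_K)-J_\infty$ decays exponentially in $K$.*

*Proof.* In Theorem 4(a), take respectively $M=\lfloor K/(C_*\kappa)\rfloor$, $M=\lfloor K/(C_*\kappa\gamma\log K)\rfloor$, and a fixed $M$ with $J_M=J_\infty$. ∎

A similar bound holds when switches are priced rather than counted.

**Corollary 2.** *Suppose Assumptions 1–3 hold and $\beta>0$. If no $m$-insertion of $u$ lowers $J+\beta N$, then for every $v\in\mathcal X$ and $\rho\ge1$,*
$$J(u)+\beta N(u)\le J(v)+C_*\kappa\rho\,\beta N(v)+\mu\,4^{-\rho}N(v)^{-2r}.$$

*Proof.* Apply Proposition 3 with $M=N(v)$ and $\lambda=1/(4C_0\kappa\rho)$. Assumptions 2 and 3 give
$$0\le J(w)+\beta N(w)-J(u)-\beta N(u)\le\frac\lambda{4M}\Big[J(v)-J(u)+\mu4^{-\rho}M^{-2r}-\beta N(u)\Big]+3m\beta .$$
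Multiply by $4M/\lambda$. ∎

## 5. IMPLEMENTATION

In this section, we show that the minimization (2) can be replaced by a finite search. Evaluating (2) requires one state trajectory and one costate. What remains is a problem in $2m$ times and $m$ modes, whatever the size of $K$.

Suppose that $|H^u|$ is bounded uniformly in $u$. Take a uniform grid of spacing $\Delta$, start from a schedule that switches only on the grid, allow only insertions with endpoints on the grid, and skip Stage 1.

Given any admissible $w$ in (2), define $w'$ on each grid interval as the value that $w$ takes just after its left endpoint. Then $w'$ is an $m$-insertion on the grid, and $N(w')\le N(w)$. It differs from $w$ on a set of measure at most $2m\Delta$. The objective in (2) is Lipschitz in $L^1$ on schedules, so the restriction raises $\theta_K$ by $O(\Delta)$. The recursion in Theorem 4 then gives (b) with an additional term $O(K\Delta)$.

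Under the hypotheses of Theorem 4, the level $J_M+\delta+\varepsilon$ is therefore reached with $\Delta$ of order $\varepsilon/K$, in $O(K\log(1/\varepsilon))$ iterations. Each iteration examines $O(\Delta^{-2m})$ candidates. The implied constants depend on the problem data, but the exponent depends only on $R$ and $r$. In contrast, the exponent of exhaustive search on the grid grows with $M$. Our value of $m$ is large, and we make no claim about practical running times.

## 6. EXAMPLES

In this section, we verify the assumptions for several classes of systems, and then show two limits of the theory. Constants may now depend on the system.

### 6.1 Linear Plants with Switched Inputs

Let $\dot x=Ax+Bu$ and $y=C_yx$, with
$$J(u)=\int_0^1\big(L(t,y)+c(t)\cdot u\big)\,dt+\phi(C_fx(1)).$$
Suppose that $L(t,\cdot)$ and $\phi$ are strongly convex with Lipschitz gradients, uniformly in $t$. Suppose also that $L$ and $c$ are measurable in $t$, and that $c$, $L(\cdot,0)$ and $\nabla L(\cdot,0)$ are bounded. The matrix $C_f$ may be zero.

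Assume that $C_yA^kB$ vanishes on $V$ for $k<r-1$, and that $C_yA^{r-1}B$ is injective on $V$. For two modes, such an $r$ exists whenever the switch affects the output; it is the relative degree.

A variation $g$ changes the state by
$$x_g(t)=\sum_{k<r}A^kB\,g^{[k+1]}(t)+\int_0^te^{A(t-\tau)}A^rB\,g^{[r]}(\tau)\,d\tau .$$
Thus $C_yx_g$ is an injective linear image of $g^{[r]}$ plus a Volterra term. By Gronwall's inequality, $\|C_yx_g\|_{L^2}$ is comparable to $\|g^{[r]}\|_{L^2}$. Define $G$ by $GT(g)=C_f\sum_{k<r}A^kBg^{[k+1]}(1)$. Then $\|C_yx_g\|_{L^2}^2+|C_fx_g(1)|^2$ is comparable to $\|g\|^2$, so Assumptions 2 and 3 hold.

Theorem 4 therefore applies when $r=1$ or $R=2$. The resulting $\kappa$ depends on neither $c$ nor a reference signal being tracked. A convex output constraint may be included through a squared distance penalty, which increases $\kappa$.

### 6.2 Nonlinear Systems with Commuting Differences

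Append the running cost to the state, so that $J=\phi(x(1))$ with $\phi\in C^2$. Let the $f_q$ be autonomous and $C^3$ with bounded derivatives. Suppose that the fields $f_q-f_1$ commute, which is automatic for two modes.

Let $\Phi(y,\cdot)$ be the time-one flow of $\sum_qy_q(f_q-f_1)$, and let $Y=u^{[1]}$. Goh's substitution $x=\Phi(Y,z)$ gives
$$\dot z=(\partial_z\Phi(Y,z))^{-1}f_1(\Phi(Y,z)),\qquad J=\phi\big(\Phi(Y(1),z(1))\big).$$
Both right sides are $C^2$ in $(Y,z)$. The same formulas hold for relaxed controls, that is, controls with values in the simplex, and their trajectories are uniformly bounded.

Consider a segment $u+\alpha g$ of relaxed controls. Gronwall's inequality gives $|\partial_\alpha z|\le C\|g^{[1]}\|_{L^2}$ and $|\partial_\alpha^2z|\le C\|g^{[1]}\|^2_{L^2}$. Hence $|\partial_\alpha^2J|\le C\|g\|^2$, with $r=1$ and $G$ the identity. Assumption 2 holds, and Theorem 3 applies.

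The second variation depends continuously on $Y$ in the uniform norm. If it is bounded below by a positive multiple of $\|g\|^2$, for all $g$, at some relaxed control, then Assumption 3 holds in a neighborhood of that control. Remark 1 applies there.

### 6.3 Positive Bilinear Systems

Let $\dot x=(A+\operatorname{diag}(Bu))x$ and $J=c\cdot x(1)$. Here $A$ has nonnegative off-diagonal entries, and $x_0$ and $c$ have positive entries. Such systems model the scheduling of treatments against mutating populations. Colaneri et al. showed that their relaxed cost is convex [9].

Suppose that the undirected graph of the positive off-diagonal entries of $A$ is connected. Suppose also that no nonzero $z\in V$ makes $Bz$ a multiple of $(1,\dots,1)$. Diagonal matrices commute, so Assumption 2 follows from Section 6.2.

Expanding the solution in the off-diagonal part of $A$ gives
$$J(u)=\int\exp\Big(\int_0^1(Bu(t))_{X(t)}\,dt\Big)\,d\Pi(X),$$
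where $\Pi$ is a finite positive measure, independent of $u$, on piecewise constant paths $X$ of state indices. It gives positive mass to each constant path. When $A_{ki}>0$, it has a density bounded below on the paths with a single jump from $i$ to $k$.

Differentiate twice in a direction $g$, keep only these paths, and write $b=Bg^{[1]}$. At every relaxed control, the second variation is at least a fixed positive multiple of
$$|b(1)|^2+\sum_{i\ne k,\ A_{ki}>0}\int_0^1\big(b_i(t)-b_k(t)+b_k(1)\big)^2dt .$$
By our two hypotheses, this dominates a multiple of $\|g\|^2$. Theorem 4 thus applies globally to these systems, for any number of modes.

### 6.4 Single Insertions Do Not Suffice

In the last two examples, $R=2$ and $G=0$. We write schedules as functions with values in $\{0,1\}$, which rescales the norm by a constant.

**Proposition 4.** *Let $r\ge1$ and $M=3r+3$. There are $c,C>0$ such that, for each $h\in(0,\frac12]$, some cost with $\mu=\Lambda=1$ and some $u\in\mathcal X_{r+1}$ satisfy*
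$$J(u)-J_M=ch^{2r+1},\qquad J(u)-J_{M-1}\le Ch\,\big(J(u)-J_M\big).$$

After $r$ insertions, $u$ has fewer than $M$ arcs. So even an exact solution of Stage 1 then gains only a fraction $O(h)$ of $J(u)-J_M$. With $K$ of order $\log(1/h)$, inequality (16) guarantees a fraction of order $1/\log(1/h)$. Hence (16) fails for $m\le r$, whatever the constants.

*Proof.* Take a polynomial $Q$ of degree $r+1$ with $r+1$ simple roots in $(0,1)$. For a small fixed $\eta$, the set $\{|Q|\le\eta\}$ consists of intervals $E_0<\dots<E_r$ in $(0,1)$. For every polynomial $\pi$ of degree less than $r$,
$$\sum_k(-1)^k\int_{E_k}\pi=0 .$$
Indeed, after substituting $y=Q(t)$, the integrand is a multiple of the $r$-th divided difference of $\pi$ at the roots of $Q-y$.

Scale these intervals by $h$, and call the results *wells*. Let $u$ switch exactly at the midpoints of the $r$ gaps between wells. Let $v$ differ from $u$ exactly on the wells. Then $N(v)=M$, and $d=v-u$ has $T(d)=0$. So $d^{[r]}$ is supported in $[0,h]$ and $\frac12\|d\|^2=ch^{2r+1}$. Define
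$$J(w)=\tfrac12\|w-v\|^2+\Theta\int_{\text{outside the wells}}|w-u| .$$
The last term is affine in $w$, so $\mu=\Lambda=1$. Also $J_M=J(v)=0$.

Let $w\in\mathcal X_{M-1}$ satisfy $J(w)\le J(u)$. The wells and the switches of $u$ cut the rest of $[0,1]$ into $2r+2$ intervals. For large $\Theta$, the schedule $w$ cannot differ from $u$ on the whole of any of them. It must therefore agree with $u$ on some well, since otherwise $N(w)\ge M$.

Let $g$ be the restriction of $w-u$ to the wells. The quadratic term is Lipschitz in $L^1$, so $J(w)\ge\frac12\|g-d\|^2$ for large $\Theta$.

The function $g$ changes sign at most $r-1$ times. Testing it against a polynomial in $t/h$ with the same signs on the wells gives $\int|g|\le C\max_{k<r}h^{-k}|\int t^kg|$. On $[\frac12,1]$, the function $g^{[r]}$ is a polynomial whose coefficients are fixed nonzero multiples of these moments. Hence $h^{r-1}\int|g|\le C\|g\|$, and so $|g^{[r]}|\le C\|g\|$ on $[0,h]$. It follows that
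$$J(u)-J(w)\le(g,d)-\tfrac12\|g\|^2\le C\sqrt h\,\|g\|\,\|d\|-\tfrac12\|g\|^2\le Ch\|d\|^2 .\qquad∎$$

### 6.5 The Remainder Cannot Be Dropped

For fixed $M$, the exponential decay of $\delta$ in $K$ is the best that Assumptions 1–3 allow.

**Proposition 5.** *Let $r=1$ and fix any $m\ge1$. There are $M$ and $C$ such that, for infinitely many $K$, some cost with $\mu=1$ and $\Lambda=144$ has a locally optimal $u\in\mathcal X_K$ with $J(u)\ge J_M+e^{-CK}$.*

*Proof.* Let $k=72m$ and $n=kz$, where $z$ is any positive integer, and put $\varepsilon=8^{-n}/4$. For $1\le i\le n$, define the *pulse* $P_i=[t_i,t_i+2^i\varepsilon]$, where $t_i=1-4^{-i}$. The gap from the end of $P_i$ to $t_{i+1}$ has length at least $4^{-i}/2$. After every $z$-th pulse, place a short *separator* interval in the interior of this gap.

Let $v$ be the indicator of the separators, and let $u$ be the indicator of the separators and the pulses. Put $M=N(v)=2k+1$, $K=N(u)=2n+2k+1$ and $d=v-u$.

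Suppose that a variation $g$ only removes a fraction $x_i$ of each pulse $P_i$. The normalized steps $2^i\mathbf 1_{[t_i,1]}$ have $L^2$ inner products $2^{-|i-j|}$. This gives the upper bounds below, and integrating over the gaps gives the lower bounds:
$$\|g\|^2\ge\tfrac12\varepsilon^2\sum x_i^2,\qquad0\le(g,d)\le3\varepsilon^2\sum x_i,\qquad\tfrac12n\varepsilon^2\le\|d\|^2\le3n\varepsilon^2 .$$

Define $J(w)$ as the sum of three terms:

- the quadratic $q(w-u)$, where $q(g)=72\|g\|^2-\frac{143}2(g,d)^2/\|d\|^2$;
- $-6\varepsilon^2/|P_i|$ per unit length removed from the middle third of $P_i$;
- $\Theta\int|w-u|$ over the complement of the pulses.

The last two terms are affine, so $\mu=1$ and $\Lambda=144$. We have $J(u)=0$ and
$$J(v)=\tfrac12\|d\|^2-2n\varepsilon^2\le-\tfrac12n\varepsilon^2\le-e^{-CK}.$$

Now let $w\in\mathcal X_K$ be an $m$-insertion of $u$, and take $\Theta$ large. If $w$ differs from $u$ on a whole arc of $u$ other than a pulse, then $J(w)>0$. Suppose it does not. Restricting $w-u$ to the pulses gives a variation $g$ whose cost is at most $J(w)$.

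No inserted interval of value $0$ covers a separator, so at most $mz$ of the $x_i$ are nonzero. Hence
$$(g,d)^2\le9\varepsilon^4mz\sum x_i^2\le\frac{36m}k\|g\|^2\|d\|^2=\tfrac12\|g\|^2\|d\|^2 ,$$
and therefore $q(g)\ge18\varepsilon^2\sum x_i^2$.

In units of $\varepsilon^2$, pulse $i$ thus contributes at least $18x_i^2-\min(6x_i,2)\ge-\frac12$. An erased pulse contributes at least $16$. A pulse can contribute a negative amount only if $x_i<\frac13$ and part of its middle third is removed, and then the pulse is split.

Each split pulse adds at least two arcs, and each erased pulse removes two. Since $N(w)\le K=N(u)$, at least as many pulses are erased as are split. Therefore $J(w)\ge0$. ∎

## 7. CONCLUSION

This paper compares local search by mode insertion with exhaustive search over schedules. Suppose that the cost is smooth and strongly convex in the norm (1), and that $r=1$ or $R=2$. Then a bounded number of simultaneous insertions suffices: every locally optimal schedule with budget $K$ is as good as the best schedule with $M\le K/(C_*\kappa)$ arcs, up to a remainder that decays exponentially in $K/(\kappa M)$. A bi-level algorithm approaches this level at a linear rate.

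We have not treated hard state constraints, or orders $r\ge2$ with more than two modes. Nor have we verified the assumptions for general noncommuting dynamics. For two modes, the least number of insertions for which (16) holds lies between $r+1$ and our $m$, and we do not know its value. Finally, the costs in Proposition 5 vary with $K$, so it remains open whether the remainder can be removed for a fixed plant.
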